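# A Near-Optimal Security–Download Tradeoff for Linear Coded Computing of Low-Weight Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master wants to evaluate an $m$-bit Boolean function on $K$ samples using $N$ workers, of which $b$ are Byzantine. Yang and Avestimehr reached the security threshold $\lfloor (N-K)/2\rfloor$ with download and decoding costs proportional to the weight $w$ or the sparsity $r$ of the function. For smaller $b$, their weight-based tradeoff uses more than $w/2^d$ symbols per worker, where $d=\lfloor (N-2b-1)/(K-1)\rfloor$. We propose *coded isolation*, which uses $O(dw^{1/d}+d^2)$ symbols of logarithmic length, with the same security and one coded sample per worker. This exponent is optimal among linear schemes, in which the worker map is arbitrary but encoding and decoding are linear and correct on all field-valued inputs. For $\lfloor N/K\rfloor\le 2b\le N-K$ and one coded sample per worker, their best worst-case download is $\min\{m,w^{1/d}\}$ bits up to a factor $O(d^4\log(mN))$. If each worker stores logarithmically many coded samples, coded isolation and a second scheme, *coded counting*, reach the threshold $\lfloor (N-K)/2\rfloor$ with costs that depend only polylogarithmically on $w$ and $r$, respectively.

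**Index Terms:** Boolean function, coded computing, Byzantine workers, download cost.

## I. Introduction

A computation that is spread over untrusted machines must survive wrong answers. Coding provides this protection, but the master then has to download and decode the coded results. Outsourcing is worthwhile only if that work is much lighter than the computation itself.

We study this cost for Boolean functions. A master wants $f(X_1),\dots,f(X_K)$ for a function $f:\{0,1\}^m\to\{0,1\}$, and $N$ workers hold linear combinations of the samples. The *security threshold* of a scheme is the largest number of Byzantine workers that it tolerates. For a polynomial of degree $d$, Lagrange Coded Computing (LCC) [2] has threshold

$$\beta_d=\Big\lfloor \frac{N-d(K-1)-1}{2}\Big\rfloor .$$

Boolean functions often have high degree. Yang and Avestimehr [1] therefore let the workers evaluate several low-degree polynomials from which $f$ can be read off. Their coded algebraic normal form (ANF) and coded disjunctive normal form (DNF) schemes reach $\beta_1=\lfloor (N-K)/2\rfloor$, which meets their outer bound. Coded ANF uses one polynomial for each of the $r$ monomials of $f$, and coded DNF uses one for each of the $w$ inputs that $f$ accepts. Their partitioned polynomial threshold function (PTF) scheme reaches $\beta_d$ with more than $w/2^d$ polynomials.

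Each polynomial costs one downloaded symbol per worker and one Reed–Solomon decoding. For fixed $d$, the master's work is thus still linear in the size of the normal form. This leads to our question: how small can the download be at a given security threshold?

### A. Main Contributions

Our first scheme, *coded isolation*, reaches $\beta_d$ with $O(dw^{1/d}+d^2)$ polynomials for every function of weight $w$ (Theorem 1). For instance, giving up about $K/2$ tolerated adversaries reduces the count from $w$ to $O(\sqrt w)$, whereas the same concession saves a constant factor in [1].

We then show that the exponent $1/d$ is optimal for linear schemes with one coded sample per worker. This class, defined in Section II, contains LCC and the Boolean schemes of [1]. For $\lfloor N/K\rfloor\le 2b\le N-K$ and $d=\lfloor (N-2b-1)/(K-1)\rfloor$, its best worst-case download $B^*$, in bits, satisfies (Theorem 4)

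$$\frac{\min\{m,w^{1/d}\}}{30d}\le B^*\le O\big(d^3\min\{m,w^{1/d}\}\log(mN)\big).$$

For smaller $b$, replication needs only one bit.

Finally, a logarithmic increase in storage restores the full threshold $\beta_1$ and makes the dependence on $w$ polylogarithmic. Our second scheme, *coded counting*, does the same for $r$ (Theorem 2). Table I summarizes the comparison, with $\delta$ denoting the ANF degree of $f$.

| Scheme | Coded samples per worker | Threshold | Symbols per worker |
|---|---|---|---|
| Coded ANF [1] | $1$ | $\beta_1$ | $r$ |
| Coded DNF [1] | $1$ | $\beta_1$ | $w$ |
| Partitioned PTF [1] | $1$ | $\beta_d$ | $>w/2^d$ |
| **Coded isolation** | $1$ | $\beta_d$ | $O(dw^{1/d}+d^2)$ |
| **Coded isolation** | $O(\log w)$ | $\beta_1$ | $O(\log^3 w)$ |
| **Coded counting** | $O(\log(r\delta))$ | $\beta_1$ | $O(\log(r\delta))$ |

*Table I. The last column is also the number of Reed–Solomon decodings. A symbol has $O(\log(mwN))$ bits in coded isolation with $d=O(\log w)$, and $O(\log^2(r\delta)+\log N)$ bits in coded counting.*

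### B. Related Prior Work

Two lines of work are relevant: coded computing, and polynomial representations of Boolean functions.

In coded computing, the closest works are [1] and [2], and we know of no later improvement of the tradeoff in [1]. Algebraic geometry codes handle all functions over small fields, with recovery thresholds that grow with the degree [3]. Other work tolerates more adversaries by using side information [4], or accepts approximate results [5]. The weight of $f$ also governs Boolean computation over channels [6], where one sender sees the whole input and errors are allowed. Our outer bound adapts the removal of bases from the encoding matrix in the converse of [2]. For sparsity, it also uses the correlation bound of Babai, Nisan and Szegedy [7].

On the representation side, the linear test for equality with a fixed point comes from [1], which adapts it from [8]. The exponent $1/d$ is familiar from private information retrieval [9], as is the saving of degree by returning several partial polynomials [10]. There the user may encode an index nonlinearly, which our model forbids. To handle an arbitrary support, we combine a growth argument resembling Chang's covering lemma [11] with the first-order argument used for matrix spaces of bounded rank [12].

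Every $\mathrm{ACC}^0$ function can be read from one integer polynomial of polylogarithmic degree [13], [14], and randomized low-degree representations have been used in secure computation [15]. For a sparse ANF, the usual route through modulus amplification gives degree $O(\log r\log m)$; see [16, Lemma 2.5]. Coded counting follows this line and obtains degree $O(\log(r\delta))$ from the small-bias construction of [17].

**Notation.** We write $[n]=\{1,\dots,n\}$, and $X[l]$ for entry $l$ of $X$. Logarithms are binary, and inside $O(\cdot)$ they are taken to be at least $1$.

## II. System Model

Let $N\ge K\ge2$, and let $f$ be nonconstant. Its support is $S=f^{-1}(1)$ and its weight is $w=|S|$. Its ANF has $r$ monomials and degree $\delta$.

**Definition 1 (Sketch).** A *sketch* of $f$ of length $D$ over a finite field $\mathbb F$ is a map $h:\mathbb F^m\to\mathbb F^D$ such that $f=g\circ h$ on $\{0,1\}^m$ for some $g:\mathbb F^D\to\{0,1\}$. It has degree at most $d$ if its components are polynomials of total degree at most $d$.

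A *scheme with storage $\sigma$* consists of a sketch $h$ and encoding rows $G_{n,i}\in\mathbb F^K$, for $n\in[N]$ and $i\in[\sigma]$. Worker $n$ stores the $\sigma$ coded samples

$$\tilde X_{n,i}=\sum_{k=1}^K G_{n,i}[k]\,X_k$$

and returns $h(\tilde X_{n,1}),\dots,h(\tilde X_{n,\sigma})$. The *download* is $B=\sigma D\log|\mathbb F|$ bits per worker.

**Definition 2 (Security).** A scheme is *$b$-secure* if, for all $X_1,\dots,X_K\in\mathbb F^m$, the master recovers $h(X_1),\dots,h(X_K)$ when up to $b$ workers reply arbitrarily. Equivalently, the correct replies of any $R=N-2b$ workers determine these values. It is a *$b$-secure linear scheme* if, for each set of $R$ workers, these values are given by an $\mathbb F$-linear map of their replies.

A linear scheme may use any map $h$, of any degree. Correctness on all field-valued inputs is the convention of the converse in [2], on which the outer bound of [1] rests. LCC and the Boolean schemes of [1], run over a large enough finite field, are linear schemes with $\sigma=1$.

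**Remark 1.** We count bits because a count of real symbols is degenerate: the single number $\sum_l2^lX[l]$ determines every $f$. As in [1], we do not charge for one-time preparation, namely encoding the data and constructing $h$ and $g$.

## III. From Sketches to Lagrange Coded Computing

Both of our schemes apply LCC to a short sketch.

**Lemma 1.** *Suppose that $f$ has a sketch of degree at most $d$ and length $D$ over $\mathbb F$, with $|\mathbb F|\ge N$. For every $\sigma\ge1$, there is a scheme with storage $\sigma$ that is $b$-secure and linear whenever*

$$N\ge d(\lceil K/\sigma\rceil-1)+2b+1. \tag{1}$$

*The master recovers all $h(X_k)$ in $O(\sigma DN\log^2N\log\log N)$ field operations. The threshold is at least $\beta_d$ for $\sigma=1$, and at least $\beta_1$ for $\sigma=d$.*

*Proof.* Split the dataset into $\sigma$ batches of $K'=\lceil K/\sigma\rceil$ samples, padding with zeros. Let $u_i(z)$ have degree less than $K'$ and interpolate batch $i$ at $K'$ fixed points. Worker $n$ stores $u_i(\alpha_n)$ for $i\in[\sigma]$, where the $\alpha_n$ are distinct.

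Each component of $h(u_i(z))$ has degree at most $d(K'-1)$. Under (1), any $N-2b$ evaluations determine it linearly. Fast Reed–Solomon decoding and multipoint evaluation give the stated complexity. The last claim follows from $d(\lceil K/d\rceil-1)\le K-1$. ∎

## IV. Scheme 1: Coded Isolation

Coded isolation uses a sketch in which no point of $S$ shares its value with any other Boolean point. For Boolean $X$ and $y$, the Hamming distance is

$$\operatorname{dist}(X,y)=\sum_{l=1}^m(1-2y[l])(X[l]-y[l]). \tag{2}$$

This is affine in $X$. Modulo a prime $p>m$, it vanishes only at $X=y$.

**Example 1.** Suppose that $S=\{y_{ij}:i,j\in[\nu]\}$ is affinely independent over $\mathbb F_p$. Then there are affine forms $a_1,\dots,a_\nu$ such that $a_{j'}(y_{ij})$ is $1$ for $j'=j$ and $0$ otherwise. Put

$$P_i(X)=\sum_{j}a_j(X)\operatorname{dist}(X,y_{ij}),\qquad h=(a_1,\dots,a_\nu,P_1,\dots,P_\nu).$$

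If $h(X)=h(y_{ij})$, then $\operatorname{dist}(X,y_{ij})=P_i(X)=0$. So $h$ is a quadratic sketch of length $2\sqrt w$.

A general support has no such selector forms. We replace them with products of generic affine forms and treat the support in a few rounds.

### A. Formal Description of Coded Isolation

Fix $d\ge1$ and a prime $p>\max\{m,N,3dw^2\}$. Put $\nu=\lceil w^{1/d}\rceil$ and $t=2\nu$. With independent indeterminates $\xi=(\xi_{j,i,l})$, define

$$a_{j,i}(X)=\xi_{j,i,0}+\sum_{l=1}^m\xi_{j,i,l}X[l],\qquad j\in[d],\ i\in[t].$$

For $I=(i_1,\dots,i_j)\in[t]^j$, let $a_I=a_{1,i_1}\cdots a_{j,i_j}$, with the empty product equal to $1$.

For $T\subseteq S$, let $W_j(T)$ be the span, over the field $\mathbb F_p(\xi)$, of the restrictions to $T$ of the functions $a_I$ with $I\in[t]^j$. Write $\rho_j(T)=\dim W_j(T)$. Then $\rho_j(T)\le\min\{t^j,|T|\}$, and $\rho_j(T)$ cannot increase when $T$ shrinks.

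If $T$ is nonempty, then $\rho_0(T)=1$ and $\rho_d(T)\le\nu^d$. Hence some $j\in[d]$ satisfies $\rho_j(T)\le\nu\rho_{j-1}(T)$. We call the least such $j$ the *level* of $T$. By minimality,

$$\nu^{j-1}\le\rho_{j-1}(T)\le(2\nu)^{j-1}. \tag{3}$$

The next lemma, proved in Appendix A, expresses the coefficients in (2) through the products $a_I$, up to a common factor $q$.

**Lemma 2.** *Let $T\subseteq S$ be nonempty and have level $j$. There are a function $q:T\to\mathbb F_p[\xi]$, whose values have degree less than $3dw$, and polynomials $c_{I,l}\in\mathbb F_p[\xi]$ such that*

$$q(y)(1-2y[l])=\sum_{I\in[t]^j}c_{I,l}\,a_I(y)\qquad(y\in T,\ l\in[m]). \tag{4}$$

*At most $w$ indices $I$ have a nonzero coefficient. The set $T'=\{y\in T:q(y)=0\}$ satisfies $\rho_{j-1}(T')\le\rho_{j-1}(T)/2$.*

The construction has three steps.

1) **Peeling.** Start with $T=S$. In each round, apply Lemma 2 and replace $T$ by $T'$, until $T$ is empty. A round of level $j$ divides $\rho_{j-1}$ by at least two, and no round increases it. By (3), there are at most $j$ rounds of level $j$.

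2) **Specialization.** Each $y\in S$ is removed in exactly one round, and $q(y)\ne0$ in that round. The product of these $w$ polynomials is nonzero and has degree less than $3dw^2<p$. It is therefore nonzero at some assignment of $\xi$ in $\mathbb F_p$. Substitute this assignment everywhere. All identities (4) remain valid, and $q(y)\neq0$ still holds in the round that removes $y$.

3) **Sketch construction.** The components of $h$ are as follows.
   - The forms $a_{j,i}$ with $j<d$ and $i\in[t]$.
   - For each round of level $j<d$, the polynomial
   $$P(X)=\sum_{I\in[t]^j}\sum_{l=1}^m c_{I,l}\,a_I(X)X[l].$$
   - For each round of level $d$, the $t$ polynomials
   $$P_i(X)=\sum_{I\in[t]^{d-1}}\sum_{l=1}^m c_{(I,i),l}\,a_I(X)X[l],\qquad i\in[t].$$

Every component has degree at most $d$. The master obtains the values $h(X_k)$ through Lemma 1, and outputs $1$ for sample $k$ exactly when $h(X_k)\in h(S)$.

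### B. Security Threshold and Download of Coded Isolation

**Theorem 1.** *Let $f$ have weight $w$, let $d\ge1$, and let $p>\max\{m,N,3dw^2\}$ be prime. Then $f$ has a sketch over $\mathbb F_p$ of degree at most $d$ and length*

$$D\le(4d-2)\lceil w^{1/d}\rceil+\binom d2 .$$

*Hence coded isolation is a linear scheme that achieves threshold $\beta_d$ with storage $1$ and download $D\log p$, provided $\beta_d\ge0$. It achieves threshold $\lfloor (N-K)/2\rfloor$ with storage $d$ and download $dD\log p$.*

*Proof.* The three kinds of components number at most $(d-1)t$, $\sum_{j<d}j$ and $dt$. This gives the bound on $D$.

Suppose that $h(X)=h(y)$ with $X\in\{0,1\}^m$ and $y\in S$. Then $a_I(X)=a_I(y)$ for every $I$ of length less than $d$. Consider the round that removes $y$. If its level is less than $d$, then (4) and (2) give

$$0=P(X)-P(y)=q(y)\operatorname{dist}(X,y).$$

If its level is $d$, they give

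$$0=\sum_{i=1}^t a_{d,i}(y)\big(P_i(X)-P_i(y)\big)=q(y)\operatorname{dist}(X,y).$$

Since $q(y)\ne0$ and $p>m$, we obtain $X=y$. Thus $f(X)=1$ if and only if $h(X)\in h(S)$. Lemma 1 completes the proof. ∎

The master performs $\sigma D$ Reed–Solomon decodings and $K$ searches in a binary trie for $h(S)$, each of $O(D\log p)$ steps. A worker uses $O(d^3mw)$ field operations per coded sample, because each of the $O(d^2)$ rounds involves at most $w$ products $a_I$.

Taking $\sigma=d=\lceil\log(2w)\rceil$ and the smallest admissible $p$ gives $\sigma D=O(\log^3w)$ symbols of $O(\log(mwN))$ bits. The threshold of coded DNF is then reached with $N\cdot\operatorname{polylog}(mwN)$ bit operations at the master.

**Remark 2.** Let $N=100$, $K=10$ and $m=w=10^6$, with one coded sample per worker. With $d=3$, coded isolation tolerates $36$ adversaries using at most $1003$ symbols of $44$ bits. The partitioned PTF tradeoff of [1] uses more than $125{,}000$ symbols for the same threshold.

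## V. Scheme 2: Coded Counting

Coded counting treats functions with a sparse ANF. It reads the parity of the number of satisfied monomials from one bit of an integer-valued polynomial.

**Example 2.** If $L(X)$ is a sum of bits, then

$$(-1)^L=(1-2)^L\equiv1-2L+4\binom L2\pmod 8.$$

Thus any sum of such signs agrees modulo $8$ with a quadratic polynomial, however many terms and variables it has.

### A. Formal Description of Coded Counting

Choose an integer $\lambda\ge1$ with $Q=2^\lambda\ge\delta$, and a prime $p>\max\{N,2(9\delta)^{2\lambda}\}$. Split the monomials of $f$ into $D=\lceil r/\lfloor Q/\delta\rfloor\rceil$ groups of at most $\lfloor Q/\delta\rfloor$ each.

Let $\operatorname{Tr}:\mathbb F_Q\to\mathbb F_2$ be the trace. For a monomial $\mu=X[l_0]\cdots X[l_{s-1}]$ and $\gamma,\eta\in\mathbb F_Q$, define the integer affine form

$$L_{\mu,\gamma,\eta}(X)=\sum_{0\le i<s:\ \operatorname{Tr}(\eta\gamma^i)=1}(1-X[l_i]),$$

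with $0^0=1$. For each group $\mathcal G$, put

$$P_{\mathcal G}(X)=\sum_{\mu\in\mathcal G}\ \sum_{\gamma,\eta\in\mathbb F_Q}\ \sum_{j=0}^{2\lambda}(-2)^j\binom{L_{\mu,\gamma,\eta}(X)}{j}.$$

Since $p>2\lambda$, this reduces to a polynomial over $\mathbb F_p$ of degree at most $2\lambda$. The sketch consists of these $D$ polynomials.

### B. Security Threshold and Download of Coded Counting

**Theorem 2.** *For $\lambda$, $p$ and $D$ as above, the polynomials $P_{\mathcal G}$ form a sketch of $f$. Hence coded counting is a linear scheme that achieves threshold $\beta_{2\lambda}$, if nonnegative, with storage $1$ and $D$ symbols per worker. It achieves threshold $\lfloor (N-K)/2\rfloor$ with storage $2\lambda$ and $2\lambda D$ symbols. For $\lambda=\lceil\log(2r\delta)\rceil$, we have $D=1$.*

*Proof.* Fix a Boolean $X$ and a group $\mathcal G$. Let $c$ be the number of its monomials that equal $1$ at $X$. The polynomial

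$$z_\mu(\gamma)=\sum_{i<s}(1-X[l_i])\gamma^i$$

over $\mathbb F_Q$ is identically zero if $\mu(X)=1$, and otherwise has at most $\delta-1$ roots. So the number of pairs $(\mu,\gamma)$ with $z_\mu(\gamma)=0$ is $Qc+\epsilon$, where $0\le\epsilon\le|\mathcal G|(\delta-1)<Q$.

The parity of $L_{\mu,\gamma,\eta}(X)$ is $\operatorname{Tr}(\eta z_\mu(\gamma))$. Hence $\sum_\eta(-1)^{L_{\mu,\gamma,\eta}(X)}$ is $Q$ if $z_\mu(\gamma)=0$, and is $0$ otherwise. The terms omitted from the expansion of $(1-2)^L$ are multiples of $2^{2\lambda+1}=2Q^2$. Therefore

$$P_{\mathcal G}(X)\equiv Q^2c+Q\epsilon\pmod{2Q^2}.$$

It follows that $c$ is odd exactly when the least nonnegative residue is at least $Q^2$.

Finally, $|P_{\mathcal G}(X)|\le Q^3(1+2\delta)^{2\lambda}\le(9\delta)^{2\lambda}<p/2$, so this integer is determined by its residue modulo $p$. Adding the parities of all groups gives $f(X)$, and Lemma 1 applies. ∎

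With $\lambda=\lceil\log(2r\delta)\rceil$ and the smallest admissible $p$, the threshold of coded ANF is reached with $O(\log(r\delta))$ Reed–Solomon decodings instead of $r$. The master uses $N\cdot\operatorname{polylog}(r\delta N)$ bit operations. Each worker uses a number of field operations polynomial in $r\delta$.

## VI. Outer Bound for Linear Schemes

We now bound the download from below. The bounds hold over every finite field and for every choice of encoding rows and worker map. The proof is in Appendix B.

**Theorem 3.** *Let $R=N-2b$, and let $d\ge1$ satisfy one of the following conditions:*

- *(i) $\sigma=1$, $\ 2b\ge\lfloor N/K\rfloor$, and $R\le(d+1)(K-1)$;*
- *(ii) $2\sigma\le K$, $\ 2R\le N$, and $4\sigma R\le(d+1)K$.*

*Then the following bounds hold for $b$-secure linear schemes with storage $\sigma$.*

*(a) If $m\ge10d$ and $w\ge30^d$, some function of weight at most $w$ requires*

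$$B\ge\tfrac14\min\big\{m,\lfloor dw^{1/d}/3\rfloor\big\}.$$

*(b) If $m\ge r(d+1)$, the XOR of $r$ monomials of degree $d+1$ on disjoint variables requires $B\ge r/4^d$.*

*Moreover, suppose that $\sigma=1$, $K\ge3$, $b=\beta_1$ and $2b\ge\lfloor N/K\rfloor$. Then (a) and (b) hold with $d=1$ and with $2B$ in place of $B$ for all $b$-secure schemes, including those with nonlinear decoding.*

Let $B^*(w,b)$ be the least $B$ such that every nonconstant $m$-bit function of weight at most $w$ has a $b$-secure linear scheme with storage $1$ and download at most $B$. Theorems 1 and 3 give our main result.

**Theorem 4.** *If $2b<\lfloor N/K\rfloor$, then $B^*(w,b)=1$. If $\lfloor N/K\rfloor\le2b\le N-K$ and $d=\lfloor (N-2b-1)/(K-1)\rfloor$, then*

$$\frac{\min\{m,w^{1/d}\}}{30d}\le B^*(w,b)\le C\,d^3\min\{m,w^{1/d}\}\log(mN),$$

*where $C$ is an absolute constant.*

*Proof.* A nonconstant function requires $B\ge1$. If $2b<\lfloor N/K\rfloor$, replicate each sample $2b+1$ times and take $h=f$ over $\mathbb F_2$.

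In the second range, condition (i) holds. The lower bound follows from Theorem 3(a) if $m\ge10d$ and $w\ge30^d$, and from $B\ge1$ otherwise.

For the upper bound, note that $b\le\beta_d$. If $w^{1/d}\le m$, Theorem 1 with the smallest admissible prime gives $D=O(d^2w^{1/d})$ and $\log p=O(d\log(mN))$. If $w^{1/d}>m$, apply Lemma 1 to $h(X)=X$ over a prime field of size between $N$ and $2N$. ∎

**Remark 3.** Theorem 3 also explains the extra storage used at threshold $\beta_1$. Under the hypotheses of its last statement, storage $1$ forces a worst-case download of $\Omega(\min\{m,w\})$ or $\Omega(\min\{m,r\})$, whatever the decoder.

For $N\ge2K+2$ and $\sigma\le K/2$, condition (ii) holds at $b=\beta_1$ with $d=6\sigma-1$. A linear scheme then needs $B\ge r/4^{6\sigma}$ for some function of sparsity $r$ and degree $6\sigma$, provided $m\ge6\sigma r$. In this range, even a download of $\sqrt r$ requires $\sigma\ge(\log r)/24$. The logarithmic storage of coded counting therefore has the right order when $\delta\le r^{O(1)}$.

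## VII. Concluding Remarks and Future Directions

For linear schemes with one coded sample per worker, we have determined the worst-case download for functions of weight at most $w$ at every security level up to $\lfloor (N-K)/2\rfloor$. The gap between the bounds is logarithmic for fixed $d$. With logarithmic storage, the threshold of coded ANF and coded DNF is reached with a decoding cost that depends only polylogarithmically on the size of the normal form.

Several questions remain open. One is to close the gap in Theorem 4, and another is to find explicit hard functions for Theorem 3(a). Our outer bound does not cover schemes that are correct only on Boolean datasets, and it covers nonlinear decoders only at $b=\beta_1$ with storage $1$. It would be useful to know how much either freedom can save.

## Appendix A: Proof of Lemma 2

Write $W=W_{j-1}(T)$. Products of functions on $T$ are taken pointwise. Let $x_0=1$, and let $x_l$ be the function $y\mapsto y[l]$.

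*Step 1: a large subspace.* Put $Z_i=\sum_{i'\le i}a_{j,i'}W$, so that $Z_0=0$ and $Z_t=W_j(T)$. Since $\dim Z_t\le\nu\dim W$ and $t=2\nu$, some $i\in[t]$ satisfies $\dim(Z_i/Z_{i-1})\le\frac12\dim W$. Fix this $i$ and define

$$U=\{u\in W:\ a_{j,i}u\in Z_{i-1}\}.$$

This is the kernel of a linear map $W\to Z_i/Z_{i-1}$, so $\dim U\ge\frac12\dim W$.

Let $T'$ be the set of common zeros of $U$ in $T$. The restriction map $W\to W_{j-1}(T')$ is onto, and its kernel contains $U$. Hence $\rho_{j-1}(T')\le\rho_{j-1}(T)/2$.

*Step 2: differentiation.* Fix $l\in\{0,\dots,m\}$, and apply $\partial=\partial/\partial\xi_{j,i,l}$ to the values of functions on $T$. Both $W$ and $Z_{i-1}$ are spanned by functions that do not involve $\xi_{j,i,l}$. By the product rule, each of these spaces is mapped into itself by $\partial$. Since $\partial a_{j,i}=x_l$, every $u\in U$ satisfies

$$x_lu=\partial(a_{j,i}u)-a_{j,i}\,\partial u\ \in\ Z_{i-1}+a_{j,i}W\subseteq W_j(T).$$

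In particular, $(1-2x_l)u\in W_j(T)$ for all $u\in U$ and $l\in[m]$.

*Step 3: clearing denominators.* Consider the matrix with rows indexed by $T$ and columns $a_Ia_{j,i'}$, for $I\in[t]^{j-1}$ and $i'\le i$. The map $(\theta_{I,i'})\mapsto\sum_I\theta_{I,i}a_I$ sends its kernel onto $U$. The matrix has at most $w$ rows, and its entries have degree at most $d$ in $\xi$. By Cramer's rule, its kernel has a basis with polynomial entries of degree at most $dw$. Thus $U$ is spanned by functions $u_1,\dots,u_n$ whose values are polynomials of degree at most $dw+d-1$.

For each $y\in T\setminus T'$, a uniformly random $\mathbb F_p$-linear combination of $u_1,\dots,u_n$ vanishes at $y$ with probability at most $1/p$. Since $p>w$, some such combination $u$ has zero set exactly $T'$.

Let $\Delta$ be a nonzero minor of order $\rho_j(T)$ of the matrix $(a_I(y))_{y\in T,\,I\in[t]^j}$. Its degree is at most $dw$, and the at most $w$ columns that it selects form a basis of $W_j(T)$. By Step 2 and Cramer's rule, each $\Delta(1-2x_l)u$ is an $\mathbb F_p[\xi]$-linear combination of these columns. Therefore $q=\Delta u$ satisfies (4). Its zero set is $T'$, and its values have degree at most $2dw+d-1<3dw$. ∎

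## Appendix B: Proof of Theorem 3

We first show that security forces $h$ to have low degree on the cube. We then bound the size of low-degree sketches. Call a worker *blind* to $v\in\mathbb F^K$ if all its encoding rows are orthogonal to $v$.

**Lemma 3.** *Under (i) or (ii), there are an index $k$, vectors $v_0,\dots,v_d\in\mathbb F^K$ with $v_i[k]=1$, and at least $R$ workers each of which is blind to some $v_i$. Under (i), at least $K-1$ workers are blind to $v_0$.*

*Proof.* It suffices to find at most $d+1$ vectors with $v_i[k]\ne0$, since we may rescale and repeat them.

Under (i), remove disjoint bases $\mathcal B_0,\mathcal B_1,\dots$ of $\mathbb F^K$ from the list of $N$ rows. Stop when $d+1$ bases have been removed or the remaining rows fail to span. Let $u$ be the number of bases removed. If $u=d+1$, choose any $k$. Otherwise, choose $v_u\ne0$ orthogonal to all remaining rows, and choose $k$ with $v_u[k]\ne0$.

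For each $i<u$, the dual basis of $\mathcal B_i$ contains a vector $v_i$ with $v_i[k]\ne0$. This vector is orthogonal to $K-1$ rows of $\mathcal B_i$. If $u=d+1$, the vectors cover at least $(d+1)(K-1)\ge R$ workers. Otherwise, they cover at least $N-u\ge N-\lfloor N/K\rfloor\ge R$ workers. The claim about $v_0$ holds in both cases.

Under (ii), partition the workers into groups of size $\ell=\lfloor K/(2\sigma)\rfloor\ge K/(4\sigma)$, with at most one smaller group. The rows of a group span a space of dimension at most $K/2$, which contains at most $K/2$ standard unit vectors. By averaging, there is a $k$ such that the groups whose span omits the $k$th unit vector contain at least $N/2\ge R$ workers. Taking full groups first, at most $\lceil R/\ell\rceil\le d+1$ of them cover $R$ workers. Each such group is blind to a vector whose $k$th entry is nonzero. ∎

**Lemma 4.** *Under (i) or (ii), the map $h$ of a $b$-secure linear scheme agrees on $\{0,1\}^m$ with a polynomial map of degree at most $d$.*

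*Proof.* Fix $x,z_0,\dots,z_d\in\mathbb F^m$. For each $\omega\in\{0,1\}^{d+1}$, consider the dataset

$$X_\kappa=x+\sum_{i=0}^d\omega_i\,v_i[\kappa]\,z_i,\qquad\kappa\in[K].$$

The reply of a worker blind to $v_i$ does not depend on $\omega_i$, so its alternating sum over $\omega$ is zero. Applying the linear decoder of $R$ workers from Lemma 3 gives

$$\sum_\omega(-1)^{|\omega|}\,h\Big(x+\sum_i\omega_iz_i\Big)=0.$$

By Möbius inversion, every coefficient of degree greater than $d$ in the multilinear expansion of $h$ on the cube is a signed sum of such expressions. All these coefficients therefore vanish. ∎

Since $B\ge D\log|\mathbb F|$, it suffices to prove the bounds in (a) and (b) for $D\log|\mathbb F|$, for every sketch of degree at most $d$.

*Proof of (a).* Let $s=\min\{m,\lfloor dw^{1/d}/3\rfloor\}\ge10d$ and $M=\sum_{i\le d}\binom si$. Then $M<(3s/d)^d\le w$, so $M+1\le w$. The binary entropy bound gives $M\le2^{0.47s}$, and hence $M+1\le2^{s/2}$.

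Consider the functions whose support consists of $M+1$ points of the subcube $\{0,1\}^s\times\{0\}^{m-s}$. Their number is

$$\binom{2^s}{M+1}\ge\Big(\frac{2^s}{M+1}\Big)^{M+1}\ge2^{s(M+1)/2}.$$

Suppose that each has a sketch of degree at most $d$ with $|\mathbb F|^D\le A$, where the field may depend on the function. The additive group of $\mathbb F^D$ is elementary abelian, so its order determines it up to isomorphism. This leaves at most $A$ choices of group. On the subcube, the sketch is specified by $M$ coefficients in this group. The function is then specified by the $M+1$ values of the sketch on its support. Thus $A^{2M+2}\ge2^{s(M+1)/2}$, which gives $\log A\ge s/4$. ∎

*Proof of (b).* Write $f=\bigoplus_{j=1}^r\prod_{i=0}^dY_i[j]$ with blocks $Y_0,\dots,Y_d\in\{0,1\}^r$, and fix any unused variables. Every monomial of $h$ omits some block. So, for an additive character $\chi$ of $\mathbb F^D$, the function $\chi\circ h$ is a product of $d+1$ functions of modulus one, the $i$th of which does not depend on $Y_i$.

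As in [7], apply Cauchy–Schwarz once for each block. With independent uniform copies $Y_i^0,Y_i^1$, this gives

$$\big|\mathbb E\,(-1)^f\chi(h)\big|^{2^{d+1}}\le\mathbb E\prod_{\omega\in\{0,1\}^{d+1}}(-1)^{f(Y_0^{\omega_0},\dots,Y_d^{\omega_d})}=\mathbb E\,(-1)^{\sum_j\prod_i(Y_i^0[j]\oplus Y_i^1[j])}=(1-2^{-d})^r.$$

Each correlation is therefore at most $\exp(-r/(2\cdot4^d))$. By Parseval's identity, the absolute values of the Fourier coefficients of $(-1)^g$ on $\mathbb F^D$ sum to at most $|\mathbb F|^{D/2}$. Hence

$$1=\mathbb E\,(-1)^f(-1)^{g(h)}\le|\mathbb F|^{D/2}\exp\big(-r/(2\cdot4^d)\big),$$

and $D\log|\mathbb F|\ge r/4^d$. ∎

*Proof of the last statement.* Here $K\le R\le K+1\le2(K-1)$, so condition (i) holds with $d=1$. Lemma 3 does not involve the decoder. Choose its $R$ workers to include $K-1$ that are blind to $v_0$, and consider the datasets $X_\kappa=v_0[\kappa]x+v_1[\kappa]x'$ for $x,x'\in\mathbb F^m$.

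The workers blind to $v_0$ send replies that depend only on $x'$. At most two of the chosen workers remain, and they are blind to $v_1$. Their joint reply is a function $\psi(x)$ with at most $2^{2B}$ values. The $R$ replies determine $h(X_k)=h(x+x')$. Therefore $\psi(x)=\psi(y)$ implies that $x-y$ lies in the additive subgroup

$$\Pi=\{z\in\mathbb F^m:\ h(x'+z)=h(x')\text{ for all }x'\in\mathbb F^m\}.$$

Thus $\mathbb F^m/\Pi$ has at most $2^{2B}$ elements. It is a vector space over the prime subfield of $\mathbb F$, and the quotient map determines $h$. On the cube, the quotient map is therefore a degree-one sketch of $f$ with at most $2B$ bits. The proofs of (a) and (b) apply to it. ∎
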